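# The Second-Order Complexity of Iterated Backpropagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Maruyama (2026) showed that any fixed number of optimizer updates of a smooth neural network can be computed in second-order polynomial time ($\mathrm{FP}_2$). This paper determines what happens when the number $k$ of updates grows and only the initial data are certified. We consider dense tanh or sine networks of depth $L$ and width $d$, with squared loss and all initial parameters and data in $[-2,2]$. Training is by unclipped SGD with learning rate $\eta\le1$ on prescribed mini-batches.

The worst-case precision needed to evaluate the trained network is governed by $\Phi=\binom L1+\dots+\binom L{k+1}$. We prove that $O(k\Phi\log(2dk))$ guard bits suffice. When $\eta d/k$ exceeds a constant, $\Omega(\Phi\log(\eta d/k))$ bits are necessary, even for batch size two and constant output accuracy. Hence $\mathrm{FP}_2$-computability fails unconditionally for every unbounded step count $k(L)\le L$.

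The difficulty persists when all inputs come from a fixed finite alphabet with one irrational element. With $k$ in unary, prediction to constant accuracy is PSPACE-complete for sine networks and Turing-equivalent to PosSLP for tanh networks. For Adam with standard hyperparameters, it takes polynomial time.

## 1 Introduction

Training repeats one inexpensive operation many times. If the activation and its first two derivatives are bounded, each repetition is a smooth map that can be evaluated efficiently to any requested accuracy. It is natural to expect polynomially many repetitions to be efficient as well.

Maruyama (2026) studied training in the second-order framework of Kawamura and Cook (2012). Theorem 5 of that paper places a fixed number of SGD or Adam updates in $\mathrm{FP}_2$. A variable number of updates is covered under an additional hypothesis: the whole iteration trace must have polynomially bounded range and amplification scales. The obstacles identified there are discontinuous selection, global optimization, and continuous-time flows. This leaves open whether the additional hypothesis is needed for smooth bounded activations, and how the cost depends on the number of updates.

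Our first results answer both questions. An untrained network with bounded weights can amplify errors exponentially in its depth, which costs a number of guard bits linear in $L$. We show that each SGD update can raise the degree of this cost by one. After $k$ updates it has order $L^{k+1}$ for fixed $k$ and fixed large width, and after $L$ updates it is exponential. The upper and lower bounds agree up to a constant factor when $k+1\le L/3$ and the width is at least a constant times $(k/\eta)^2$. In the lower-bound example, every preactivation during training lies in $[-1,1]$.

We then ask whether exact knowledge of the input helps. We show that polynomially many SGD updates can evaluate any arithmetic straight-line program and store its values exactly as weights. This yields PSPACE-completeness for sine networks and equivalence with PosSLP for tanh networks.

The closest earlier hardness results have different sources. Chatziafratis et al. (2019) prove PSPACE-hardness for online gradient descent that cycles through its data without a polynomial limit on the number of steps. Doron-Arad and Mossel (2026) show that, for polynomial activations, the exact sign of a gradient coordinate is PosSLP-hard and a specified bit is #P-hard. They leave other smooth activations unclassified. Here the number of steps is polynomial, the activation is bounded, and the output is needed only to constant accuracy.

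The lower bounds concern the worst case. They use a chosen initialization and a chosen order of mini-batches, and the weights become very large.

Sections 2 and 3 give the model. Section 4 states the precision bounds, Section 5 treats finite inputs, and Section 6 compares optimizers. The appendices contain the proofs and additional related work.

## 2 Complexity over represented reals

A *name* of a real vector is an oracle that answers the unary query $1^p$ with a dyadic approximation of error at most $2^{-p}$. Errors are measured in the maximum norm, and logarithms are to base two.

A family of operators indexed by finite codes is *uniformly $\mathrm{FP}_2$-computable* if one oracle machine approximates the output to error $2^{-n}$ in second-order polynomial time. The time bound is a second-order polynomial in the answer-length function of the name and in $n+S$, where $S$ is the code length. Our inputs are bounded, so they have names with answers of $O(p+1)$ bits per coordinate. On these names, the time bound is an ordinary polynomial in $n+S$.

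The *precision modulus* $\mu(n)$ of an operator is the least integer $p\ge0$ such that inputs within $2^{-p}$ always have outputs within $2^{-n}$.

PosSLP asks whether a straight-line program over $1,+,-,\times$ computes a positive integer. We use two results of Allender et al. (2009):

- PosSLP lies in the counting hierarchy.
- $\mathrm{P}^{\mathrm{PosSLP}}$ consists of the languages decidable in polynomial time with unit-cost field operations and comparisons, starting from rational constants.

## 3 Dense neural-network model

Throughout, $\sigma$ is $\tanh$ or $\sin$. Both are odd, satisfy $\sigma'(0)=1$, and have $|\sigma|,|\sigma'|,|\sigma''|\le1$. A network with parameters $\theta=(W^\ell,b^\ell)_{\ell=1}^L$ computes

$$a^0=x,\qquad z^\ell=W^\ell a^{\ell-1}+b^\ell,\qquad a^\ell=\sigma(z^\ell),\qquad J(\theta;x,y)=\tfrac12\|a^L-y\|_2^2 .$$

All layers have width $d$. Narrower layers are padded with isolated neurons whose inputs and labels are zero. SGD updates all weights and biases:

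$$\theta_t=\theta_{t-1}-\frac\eta B\sum_{i=1}^B\nabla_\theta J(\theta_{t-1};x_{t,i},y_{t,i}),\qquad 1\le t\le k .$$

**Definition 1 (Prediction operator).** The code consists of $L,d,k,B\ge1$ in unary and a dyadic $\eta\in(0,1]$. The numerical input consists of $\theta_0$, the mini-batches, and a test point, with all coordinates in $[-2,2]$. The operator returns the output $a^L$ of the network $\theta_k$ at the test point.

The prediction lies in $[-1,1]^d$, so output length plays no role in our lower bounds. No certificates for later iterates are supplied.

Set

$$N(j,t)=\sum_{i=0}^t\binom ji,\qquad \Phi(L,t)=\sum_{i=1}^{t+1}\binom Li,\qquad \Psi(L,k)=\sum_{t=0}^k\Phi(L,t).$$

Then $N(0,t)=N(j,0)=1$ and $\Psi(L,k)\le(k+1)\Phi(L,k)$. Pascal's rule gives

$$N(j+1,t)=N(j,t)+N(j,t-1),\qquad \sum_{i=0}^{j-1}N(i,t)=N(j,t+1)-1=\Phi(j,t). \tag{1}$$

## 4 The precision of SGD follows a binomial law

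**Theorem 1 (Upper bound).** *Let $\Lambda=8(k+1)d$. The prediction operator is $\Lambda^{6\Psi(L,k)}$-Lipschitz. It can be evaluated to error $2^{-n}$ by $\mathrm{poly}(S)$ arithmetic operations, comparisons, and evaluations of $\sigma,\sigma'$ on numbers of $n+O(\Psi(L,k)\log\Lambda)$ bits.*

The gradient at a layer is bounded by a product over the layers above it. On a logarithmic scale, each update therefore takes partial sums along the depth, and iterated partial sums are binomial coefficients. This estimate ignores saturation, which one would expect large weights to cause. The next theorem shows that it is nevertheless attained.

**Theorem 2 (Lower bound).** *There are constants $c,C>0$ with the following property. Let $B$ be even and $\eta d\ge4Ck$. There are two inputs, differing only in the test point and by at most*

$$\left(\frac{\eta d}{Ck}\right)^{-\Phi(L,k)},$$

*whose predictions differ by at least $c$. All preactivations during training lie in $[-1,1]$.*

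The construction makes the activations of different updates orthogonal, so large weights are invisible to subsequent training forward passes. The factor $\sigma'$ breaks this orthogonality in the backward pass. Each update can then multiply together the weights written by the preceding update.

**Corollary 1 (Sharp precision and the boundary of $\mathrm{FP}_2$).** *Take $C$ sufficiently large and $B$ even.*

1. *If $k+1\le L/3$ and $d\ge(Ck/\eta)^2$, then for all $n$ above an absolute constant,*
$$\mu(n)=n+\Theta\!\left(\binom L{k+1}\log d\right).$$
2. *On any family of codes with $\eta d\ge4Ck$, prediction is uniformly $\mathrm{FP}_2$-computable if and only if $\Phi(L,k)$ is bounded by a polynomial in $S$.*

For example, take $B=2$, a fixed $\eta$, and $d=\lceil4Ck/\eta\rceil$. If $k=k(L)\le L$, prediction is in $\mathrm{FP}_2$ exactly when $k$ is bounded. For fixed $k$, it needs time $\Omega(L^{k+1})$. Thus the restriction to a fixed number of updates in Maruyama's theorem cannot be relaxed without information about later iterates, and the degree of its time bound must grow with $k$.

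## 5 Training executes straight-line programs

We now remove all uncertainty about the input. Let $\omega=\pi/3$ for sine and $\omega=\ln3$ for tanh, so that $\sigma(\omega/2)=1/2$.

**Definition 2 (Finite prediction problem).** An instance of $\mathrm{PRED}_\sigma$ is a code with $\eta=1$ and $B=2$, together with a numerical input written over the alphabet
$$\mathcal A=\{0,\pm\tfrac12,\pm1,2,\omega\}.$$
The first coordinate of the prediction is promised to be at least $1/2$ or at most $-1/2$. The task is to decide which.

A *program* is a sequence $\xi_1=1,\xi_2,\dots,\xi_s$. Each later $\xi_o$ is $\xi_i+\xi_j$, $\xi_i\xi_j$, or $\alpha\xi_i$, where $i,j<o$ and $\alpha\in\{-1,\frac12,\omega\}$.

Put $\varphi=\sigma\circ\sigma$. A *succinct network* is a list of matrices $A^1,\dots,A^D$ whose entries are listed as variables of one program. Its value is the scalar $h^D$, where

$$h^0=\tfrac12,\qquad h^r=\varphi(A^rh^{r-1}).$$

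Its weights may have exponentially many digits.

**Theorem 3 (Exact loading by SGD).** *From a succinct network one can construct, in polynomial time, a code with $\eta=1$, $B=2$ and an input over $\mathcal A$ whose first predicted coordinate is the image of $h^D$ under an iterate of $t\mapsto\sigma(\omega t)$.*

The map $t\mapsto\sigma(\omega t)$ is odd, increases on $[-1,1]$, and fixes $1/2$. It therefore preserves both $[1/2,1]$ and $[-1,-1/2]$.

**Theorem 4 (Finite-input classification).**

1. *$\mathrm{PRED}_{\sin}$ is PSPACE-complete under polynomial-time many-one reductions.*
2. *$\mathrm{PRED}_{\tanh}$ is PosSLP-hard and is solvable in $\mathrm{P}^{\mathrm{PosSLP}}$.*

The two activations obey the same precision law. Their finite problems have different complexity unless PSPACE equals the counting hierarchy.

## 6 Optimizer classification

Adam (Kingma and Ba, 2015) subtracts $\eta\widehat m_t/(\sqrt{\widehat v_t}+\epsilon)$ coordinatewise. If $g_1,\dots,g_t$ are the mini-batch gradients so far, then

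$$\widehat m_t=\frac{1-\beta_1}{1-\beta_1^t}\sum_{i=1}^t\beta_1^{t-i}g_i,\qquad \widehat v_t=\frac{1-\beta_2}{1-\beta_2^t}\sum_{i=1}^t\beta_2^{t-i}g_i^2 .$$

Composing square-root moduli would double the precision at every update. The following elementary observation avoids this loss.

**Proposition 1 (Adam).** *Fix rationals $\epsilon>0$ and $\beta_1,\beta_2\in[0,1)$ with $\beta_1^2<\beta_2$. With Adam in place of SGD, prediction is uniformly $\mathrm{FP}_2$-computable, and $O(kL\log(2dk))$ guard bits suffice.*

Table 1: Complexity of prediction after training.

| Training procedure | Real inputs | Inputs over $\mathcal A$ |
|---|---|---|
| SGD, fixed $k$ | $\mathrm{FP}_2$, with degree growing in $k$ | P |
| SGD, $L=O(\log S)$ | $\mathrm{FP}_2$ | P |
| SGD, unary $k$, tanh | not $\mathrm{FP}_2$ | Turing-equivalent to PosSLP |
| SGD, unary $k$, sine | not $\mathrm{FP}_2$ | PSPACE-complete |
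| Adam as in Proposition 1, unary $k$ | $\mathrm{FP}_2$ | P |

## 7 Conclusion

Iterating smooth local updates is itself a source of higher complexity. For sufficiently wide tanh and sine networks, the binomial sum $\Phi(L,k)$ determines when worst-case prediction after SGD remains in $\mathrm{FP}_2$. With sine activations, polynomially many updates already decide every problem in PSPACE. The constructions use changing mini-batches, and the corresponding question for repeated training on a single example is left open.

## A Proofs

Unmarked norms are maximum norms and the operator norms they induce. We write $\Delta^\ell=-\partial J/\partial z^\ell$ for the adjoint at layer $\ell$.

### A.1 Range and sensitivity envelopes

**Lemma 1 (One update).** *Let $M_\ell\ge16d$ and $P=\prod_\ell M_\ell$. Restrict the parameters of layer $\ell$ to $[-M_\ell/d,M_\ell/d]$ and the data to $[-2,2]$. Then the forward map, the gradient, and the SGD update are $P^6$-Lipschitz, jointly in parameters and data. Evaluating them with local errors at most $2^{-p}$ gives error at most $P^{O(1)}2^{-p}$.*

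*Proof.* Both $W^\ell$ and its transpose have norm at most $M_\ell$, and $P\ge16dL$. The residual has norm at most $3$. Hence $\partial J/\partial a^\ell$ and $\Delta^\ell$ have norm at most $3\prod_{i>\ell}M_i\le P/(5d)$.

Compare two inputs at distance $\varepsilon$. Let $e_\ell$ and $f_\ell$ be the distances between their preactivations and between their adjoints, with $e_0=\varepsilon$. Then
$$e_\ell\le M_\ell e_{\ell-1}+3d\varepsilon,$$
so $e_\ell\le P^2\varepsilon$. Next, $f_L\le4e_L+\varepsilon\le P^3\varepsilon$, and
$$f_\ell\le M_{\ell+1}f_{\ell+1}+\frac P{5d}(d\varepsilon+e_\ell)\le M_{\ell+1}f_{\ell+1}+P^3\varepsilon .$$
Thus $f_\ell\le P^5\varepsilon$. Gradient entries differ by at most $2f_\ell+Pe_{\ell-1}\le3P^5\varepsilon$, and $1+3P^5\le P^6$.

For approximate evaluation, clip the computed values of $\sigma$ and $\sigma'$ to $[-1,1]$. Local errors then add $P^{O(1)}2^{-p}$ to each of the same recurrences. □

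*Proof of Theorem 1.* Let $\mathcal K_t$ be the parameter box of Lemma 1 with $M_{L-j}=\Lambda^{N(j,t)}$. These boxes increase with $t$, and $\theta_0\in\mathcal K_0$.

Suppose $\theta_0,\dots,\theta_{t-1}\in\mathcal K_{t-1}$. By (1), every gradient entry used so far at layer $L-j$ has magnitude at most
$$6\prod_{i<j}\Lambda^{N(i,t-1)}=6\Lambda^{N(j,t)-1}.$$
The entries of $\theta_t$ in that layer are therefore bounded by $2+6t\Lambda^{N(j,t)-1}\le\Lambda^{N(j,t)}/d$. By induction, $\theta_t\in\mathcal K_t$ for all $t\le k$.

On $\mathcal K_t$ we have $P=\Lambda^{\Phi(L,t)}$. Apply Lemma 1 to the $k$ updates and the final forward pass. The product of the Lipschitz constants is $\Lambda^{6\Psi}$.

For computation, work with $p$ fractional bits and clip the computed $\theta_t$ to $\mathcal K_t$, which cannot increase its error. The final error is at most $\Lambda^{O(\Psi)}2^{-p}$, and all numbers have $O(\Psi\log\Lambda)$ integer bits. □

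### A.2 Orthogonal training schedules

A *pass* on $(x,y)$ is an SGD update on the batch $\{(x,y),(-x,-y)\}$, repeated to fill any even batch size.

**Lemma 2 (Orthogonal passes).** *Start with weights $W_0^\ell$ and zero biases, and perform passes on $(x_1,y_1),(x_2,y_2),\dots$. Let $z_t^\ell,a_t^\ell$ be computed from $x_t$ in the initial network, and put $D_t^\ell=\operatorname{diag}\sigma'(z_t^\ell)$. Suppose that $\langle a_s^\ell,a_t^\ell\rangle=0$ whenever $s\ne t$ and $0\le\ell<L$.*

*Then the biases remain zero, and pass $t$ has preactivations $z_t^\ell$. Its adjoints and the resulting weights satisfy $\Delta_t^L=D_t^L(y_t-a_t^L)$ and*

$$\Delta_t^{\ell-1}=D_t^{\ell-1}\Big((W_0^\ell)^\top\Delta_t^\ell+\eta\sum_{s<t}\langle\Delta_s^\ell,\Delta_t^\ell\rangle\,a_s^{\ell-1}\Big), \tag{2}$$

$$W_t^\ell=W_0^\ell+\eta\sum_{s\le t}\Delta_s^\ell(a_s^{\ell-1})^\top. \tag{3}$$

*Proof.* With zero biases, negating a sample negates all activations and adjoints. The two bias gradients cancel and the two weight gradients agree.

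Assume (3) for $t-1$. Orthogonality gives $W_{t-1}^\ell a_t^{\ell-1}=W_0^\ell a_t^{\ell-1}$, so the forward pass is unchanged. Substituting (3) into backpropagation gives (2), and the update gives (3) for $t$. □

### A.3 The precision lower bound

**Lemma 3 (A balanced pattern).** *There are $m_0\ge4$ and $\zeta_1,\dots,\zeta_{m_0}\in[-1,1]$ such that*
$$\sum_i\sigma(\zeta_i)=0,\qquad\sum_i\zeta_i\sigma'(\zeta_i)=0,\qquad\sum_i\sigma(\zeta_i)\sigma'(\zeta_i)=1.$$

*Proof.* The curve $\Gamma(z)=(\sigma(z),z\sigma'(z),\sigma(z)\sigma'(z))$ is odd. Hence the finite sums of points of $\Gamma([-1,1])$ form a subgroup of $\mathbb R^3$.

The three components are linearly independent on $(-1,1)$. Indeed, any relation extends to $\mathbb R$ by analyticity. For tanh, letting $z\to\infty$ removes the first coefficient, and $z,\tanh z$ are independent. For sine, boundedness removes the second coefficient, and $\sin z,\sin2z$ are independent.

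Since $\Gamma(0)=0$, the components of $\Gamma'$ are also independent, so three values of $\Gamma'$ span $\mathbb R^3$. Apply the inverse function theorem to $\Gamma(z_1)+\Gamma(z_2)+\Gamma(z_3)$. The subgroup has an interior point and therefore equals $\mathbb R^3$. Append zeros to the list if necessary. □

*Proof of Theorem 2.*

**Constants.** Repeat the list of Lemma 3 a total of $r=\lfloor d/((k+2)m_0)\rfloor$ times. This gives $\zeta\in[-1,1]^m$ with $m=rm_0$. Put

$$\nu=r\sigma(1),\qquad K=\frac{2m_0}{\sigma(1)},\qquad\rho=\frac1{48K^2},\qquad Q=\eta\nu\rho .$$

Choose $C\ge6m_0/(\rho\sigma(1))$. Then $r\ge1$ and $r\ge d/(6km_0)$, so $Q\ge\eta d/(Ck)\ge4$. Note that $2m=K\nu$.

**Patterns.** Take disjoint blocks $I_0,\dots,I_{k+1}$ of $m$ coordinates each. For $0\le t\le k$, let $z_t$ equal $\zeta$ on $I_t$, equal $1$ on $I_{t+1}$, and vanish elsewhere. Put $a_t=\sigma(z_t)$ and $D_t=\operatorname{diag}\sigma'(z_t)$.

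For $t\ge1$, let $u_t=D_ta_{t-1}$. This vector equals $\sigma(\zeta)$ on $I_{t-1}$ and $\sigma(1)\sigma'(\zeta)$ on $I_t$. Let $u_0$ equal $\sigma(1)\sigma'(\zeta)$ on $I_0$ and vanish elsewhere. The supports and Lemma 3 give, for $t\ge1$,

$$\begin{aligned}
&\langle a_s,a_t\rangle=0\quad(s\ne t), &&\langle z_s,u_t\rangle=0\quad(s\ne t-1),\\
&\langle u_s,u_t\rangle=0\quad(s\le t-2), &&\langle u_{t-1},u_t\rangle=\langle a_t,u_t\rangle=\nu .
\end{aligned}\tag{4}$$

In the second identity, the cases $s=t-2$ and $s=t$ use the first and second sums of Lemma 3, respectively. The number $\tau=\langle z_{t-1},u_t\rangle/\|a_{t-1}\|_2^2$ is independent of $t$. It is positive because $z\sigma(z)\ge0$ and $\sigma'(z)>0$ on $[-1,1]$.

**The instance.** Give every layer zero bias and the initial matrix

$$W_0=R+\eta\rho\,u_0a_0^\top,\qquad R=\sum_{t=0}^k\frac{z_ta_t^\top}{\|a_t\|_2^2}.$$

We have $\|a_t\|_2^2\ge m/2$ and $\|a_t\|_1\le2m$, and each row of $R$ receives at most two terms. Hence $\|R\|\le8$, and the entries of $W_0$ lie in $[-2,2]$.

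Let $\rho_0=\dots=\rho_{k-1}=\rho$ and $\rho_k=1$. Pass $t$ uses
$$x_t=a_t,\qquad y_t=a_t+\rho_ta_{t-1}.$$
Since $W_0a_t=z_t$ for $t\ge1$, Lemma 2 applies, and the preactivation of pass $t$ is $z_t$ at every layer.

**The adjoints.** We have $\Delta_t^L=\rho_tu_t$ and $R^\top u_t=\tau a_{t-1}$. By (2) and (4), induction on $t$ and $j$ gives $\eta\nu\Delta_t^{L-j}=G_t(j)u_t$, where

$$G_t(0)=\eta\nu\rho_t,\qquad G_0(j)=Q,\qquad G_t(j+1)=G_t(j)\bigl(\tau+G_{t-1}(j)\bigr). \tag{5}$$

For $t=1$, the term $G_0$ comes from the rank-one part of $W_0$. Comparing (5) with (1) yields

$$G_t(j)\ge(\rho_t/\rho)\,Q^{N(j,t)}. \tag{6}$$

Moreover, $G_t(j)/\rho_t$ is nondecreasing in $t$. This holds at $j=0$. If it holds at $j$, then $G_t(j)$ is nondecreasing in $t$. So are the multipliers $1,\tau+G_0(j),\tau+G_1(j),\dots$ in (5), which proves the claim at $j+1$. In particular, $G_t(j)\le\rho G_k(j)$ for $t<k$.

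Write $u=u_k$, $a=a_k$, and $g_\ell=G_k(L-\ell)$. By (3), the trained matrices are

$$W_k^\ell=\frac{g_\ell}\nu\,ua^\top+E_\ell,\qquad\|E_\ell\|\le8+2K\rho g_\ell\le3K\rho g_\ell . \tag{7}$$

Here each coordinate lies in the support of at most two $u_t$, and $\rho g_\ell\ge Q\ge4$.

**The test points.** Feed $h^0=\varepsilon u$, with $\varepsilon\ge0$, to the trained network, and let $h^\ell$ be its activations. Define $s_0=\varepsilon$ and $s_\ell=g_\ell\langle a,h^{\ell-1}\rangle/\nu$. Consider the condition

$$s_\ell\ge0,\qquad \|h^\ell-s_\ell u\|\le\frac{s_\ell}{2K}. \tag{8}$$

It holds for $\ell=0$. Suppose it holds for $\ell-1$. Since $\langle a,u\rangle=\nu$, $\|a\|_1\le K\nu$, and $\|u\|\le1$, we obtain
$$s_\ell\ge g_\ell s_{\ell-1}/2,\qquad\|h^{\ell-1}\|\le2s_{\ell-1}.$$
By (7), the next preactivation differs from $s_\ell u$ by at most $12K\rho s_\ell=s_\ell/(4K)$. In particular, its norm is at most $2s_\ell$. Since $|\sigma(z)-z|\le z^2/2$, applying $\sigma$ adds error at most $2s_\ell^2$. Thus (8) holds for $\ell$ provided that $s_\ell\le1/(8K)$.

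The $s_\ell$ are continuous in $\varepsilon$ and vanish at zero. While they are all at most $1/(8K)$, they increase with $\ell$, and (6) and (1) give
$$s_L\ge\varepsilon\prod_\ell(g_\ell/2)\ge\varepsilon Q^{\Phi(L,k)}.$$
There is therefore a least $\varepsilon$ with $\max_\ell s_\ell=1/(8K)$. For this value, $\varepsilon\le Q^{-\Phi(L,k)}$ and $s_L=1/(8K)$. Condition (8) gives
$$\|h^L\|\ge\frac{\langle a,h^L\rangle}{K\nu}\ge\frac1{16K^2}=:c.$$
The test point $0$ has prediction $0$, which completes the proof. □

*Proof of Corollary 1.* Put $q=\eta d/(Ck)$ and $\Phi=\Phi(L,k)$.

For part 1, consecutive binomial coefficients at least double up to index $L/3$. Hence $\binom L{k+1}\le\Phi\le\Psi\le4\binom L{k+1}$, and Theorem 1 gives the upper bound.

For the lower bound, suppose $c2^n\ge2$. Divide the segment between the two inputs of Theorem 2 into $\lceil c2^n\rceil-1$ equal pieces. Across some piece, the prediction changes by more than $2^{-n}$. Therefore
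$$\mu(n)\ge n+\Phi\log q-\log(2/c).$$
Since $q\ge\sqrt d\ge C$, taking $C\ge(2/c)^2$ absorbs the last term.

For part 2, sufficiency follows from Theorem 1, because $\sigma$ and $\sigma'$ can be evaluated in time polynomial in the word length. For necessity, the two inputs of Theorem 2 have names of linear answer length that agree on all queries of precision at most $\Phi\log q$. A machine with error below $c/2$ must distinguish them. Writing the required unary query takes time at least $\Phi\log q\ge2\Phi$. □

### A.4 Loading a succinct network

*Proof of Theorem 3.* Assume the program has length $s\ge2$. Put $L=3s+2D$ and $\lambda_o=L-3(o-1)$. An *edge* is a nonzero initial weight, directed toward the output. All other initial parameters are zero. A neuron is *active* in a pass if its activation is nonzero.

**The skeleton.** For $0\le r\le D$ and each coordinate $u$ of $h^r$, take a neuron $q_u^r$ in layer $2r$ and a neuron $v_u^r$ in layer $2r+1$. Join them by an edge of weight $1$, or of weight $\omega$ when $r=0$. Join $v^D$ to the first output neuron by a chain of edges of weight $\omega$. The test point is $1/2$ at $q^0$ and zero elsewhere.

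Training must write $A^{r+1}_{uw}$ as the weight from $v_w^r$ to $q_u^{r+1}$. For each $v=v_w^r$ with $r<D$, we add a separate module that writes this column in $s$ passes. The modules are run one after another.

**A module.** It has the following parts for each $1\le t\le s$.

- *Wires.* Wire $(t,o)$ is a chain of edges of weight $1$ through layers $1,\dots,\lambda_o$. Its neuron in layer $\lambda_o$ is its *top*.
- *Carriers.* Carrier $t$ is a chain of edges of weight $\omega$ starting at its own input neuron. For $t<s$, it ends in layer $L-1$. The *last carrier*, with $t=s$, ends one layer below $v$ and has an edge of weight $\omega$ to $v$.
- *Linear instructions.* If $\xi_o$ is a sum or a scalar multiple, join the top of wire $(t,o)$ to the wires of its operands with the same $t$. The weights are the coefficients of the instruction.
- *Product instructions.* If $\xi_o=\xi_i\xi_j$ and $t\ge2$, add two neurons. The neuron $p(t,o)$ in layer $\lambda_o+2$ has edges of weight $1$ to wires $(t-1,i)$ and $(t,j)$. The neuron $n(t,o)$ in layer $\lambda_o+1$ receives an edge of weight $\omega$ from carrier $t-1$ and an edge of weight $2$ from the top of wire $(t,o)$.

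The neurons $q_u^{r+1}$ are the module's *targets*. If $A^{r+1}_{uw}$ is the variable $\xi_o$, join $q_u^{r+1}$ to wire $(s,o)$ with weight $2$.

Pass $t$ has input $1/2$ at the start of carrier $t$ and label $1$ at the top of wire $(t,1)$. Its other input and label coordinates are zero. The construction has polynomial size and uses only values in $\mathcal A$.

**Forward passes.** In the initial network, pass $t$ activates carrier $t$, together with the neurons $n(t+1,\cdot)$ if $t<s$, or with $v$ if $t=s$. Their activations are $1/2$. Neither $n(t+1,o)$ nor $v$ has an outgoing edge, so all other preactivations vanish. Different passes have disjoint active sets, and Lemma 2 applies.

**Supports of the adjoints.** Let $H$ consist of the skeleton and all last carriers. Within a module, let $U_t$ consist of the wires $(t,\cdot)$, carrier $t-1$, and the neurons $p(t,\cdot)$, $p(t+1,\cdot)$, $n(t,\cdot)$, whenever these exist. Over all modules, these sets are disjoint from $H$ and from each other, except that $U_{t-1}\cap U_t=\{p(t,\cdot)\}$.

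We claim that the adjoint of pass $t$ is supported in $U_t$ for $t<s$, and in $U_s\cup H$ for $t=s$. In the latter case, we also claim that it vanishes on $H$ above the layer of $v$, except at the targets.

Use induction over the passes and, within a pass, downward over the layers. Every edge into $U_t$ starts in $U_t$, except for edges from targets when $t=s$. Every edge into $H$ starts in $H$. So the first term of (2) preserves the stated supports.

An earlier pass contributes to the second term only where the two supports meet. There are two possibilities:

- It is pass $t-1$ of the same module, whose active neurons lie in $U_t$.
- Both are last passes and their supports meet in $H$. The active neurons of the earlier pass then lie in $H$.

Thus the adjoint first enters $H$ at the targets, and from there it moves only downward. This proves the claim.

**Values of the adjoints.** No neuron of $U_t$ is active in pass $t$, so $\sigma'=1$ there. Wires are never active, so the second term of (2) vanishes on them. The adjoint of pass $t$ is therefore constant along wire $(t,o)$. Call this value $\xi_{t,o}$. We have $\xi_{t,1}=1$, and these values obey every linear instruction.

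Consider a product instruction with $t\ge2$. At $p(t,o)$, the adjoints of passes $t-1$ and $t$ are $\xi_{t-1,i}$ and $\xi_{t,j}$. Their supports share no other neuron in that layer. By (2), pass $t$ has adjoint $\frac12\xi_{t-1,i}\xi_{t,j}$ at $n(t,o)$. Hence
$$\xi_{t,o}=\xi_{t-1,i}\,\xi_{t,j}.$$
Induction on $o$ gives $\xi_{t,o}=\xi_o$ for all $t\ge o$. The last pass therefore has adjoint $2A^{r+1}_{uw}$ at target $q_u^{r+1}$. Since $v$ has activation $1/2$, equation (3) writes exactly $A^{r+1}_{uw}$ as the weight from $v$ to that target.

**The test pass.** Only last passes change weights into $H$. They change only weights leaving last carriers or the neurons $v$. Within $H$, the new weights leaving $v$ go only to its targets.

Consequently, in the trained network, $H$ receives no signal from outside $H$, and last carriers receive signals only from last carriers. At the test point, all last carriers therefore have activation zero. The neurons $v^r$ compute $h^r$, and the output chain applies $t\mapsto\sigma(\omega t)$ repeatedly. □

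### A.5 Sine networks

**Lemma 4 (Succinct sine networks).** *For $\sigma=\sin$, it is PSPACE-hard to distinguish succinct networks with value at least $1/2$ from those with value at most $-1/2$.*

*Proof.* Given a circuit $\psi(x_1,\dots,x_m)$ of $s$ NAND gates, with $m$ even, deciding $\exists x_1\forall x_2\cdots\forall x_m\,\psi$ is PSPACE-complete (Stockmeyer and Meyer, 1973). Replace each gate by $1-ab$ to obtain an integer polynomial $f_m$. Define
$$f_{i-1}(x_1,\dots,x_{i-1})=1-f_i(x_1,\dots,x_{i-1},0)\,f_i(x_1,\dots,x_{i-1},1).$$
Then $f_0\in\{0,1\}$ is the truth value of the sentence.

If $Y\ge2$ and $|a|,|b|\le Y-1$, then $|1-ab|\le Y^2-1$. With $E=2^{s+m+1}$, it follows that $|f_i|\le X^E$ on $[0,X]^i$ for every $X\ge2$.

**Substitution by remainders.** Put
$$X_0=2,\qquad Y_i=X_{i-1}^E,\qquad X_i=Y_i^{16},\qquad F_i=f_i(X_1,\dots,X_i).$$
For $b\in\{0,1\}$, let $r_{i,b}=f_i(X_1,\dots,X_{i-1},b)$. Then
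$$|r_{i,b}|\le Y_i,\qquad F_i\equiv r_{i,b}\pmod{X_i-b},\qquad F_{i-1}=1-r_{i,0}r_{i,1}.$$

The function $S_M(t)=\frac M{2\pi}\varphi(2\pi t/M)$ is $M$-periodic and $1$-Lipschitz. Since $|\varphi(z)-z|\le|z|^3/3$, it satisfies $|S_M(t)-t|\le14|t|^3/M^2$. Define
$$\widetilde F_m=F_m,\qquad\widetilde F_{i-1}=1-S_{X_i}(\widetilde F_i)\,S_{X_i-1}(\widetilde F_i).$$

We claim that $|\widetilde F_i-F_i|\le1/(100X_i)$. If this holds for $i$, then, using $Y_i\ge2^8$,
$$|S_{X_i-b}(\widetilde F_i)-r_{i,b}|\le\frac1{100X_i}+\frac{14Y_i^3}{(X_i-1)^2}\le\frac1{X_i}.$$
The next error is therefore at most $3Y_i/X_i\le1/(100X_{i-1})$. This proves the claim and gives $|\widetilde F_0-f_0|\le1/200$.

**Conversion to a network.** Start from $(e,F)=(1,F_m)$, which is a linear image of $h^0=1/2$. For $i=m,\dots,1$, apply the two stages
$$(e,F)\mapsto\bigl(e,S_{X_i}(F),S_{X_i-1}(F)\bigr),\qquad(e,a,b)\mapsto(e,e-abe).$$
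The final state is $(1,\widetilde F_0)$. All states and moduli are bounded by $Z=X_m^{E+1}$. Within distance one of these states, each stage is $Z^{O(1)}$-Lipschitz.

For $0<\varepsilon\le1$, the expansion $\varphi(z)=z-z^3/3+O(|z|^5)$ gives, in that region,
$$e=\frac{\varphi(\varepsilon e)}\varepsilon+O(\varepsilon^2Z^3),\qquad abe=-\frac1{8\varepsilon^3}\sum_{\alpha,\beta=\pm1}\alpha\beta\,\varphi\bigl(\varepsilon(e+\alpha a+\beta b)\bigr)+O(\varepsilon^2Z^5).$$
Use these expressions, and replace each constant $2\pi/M$ or $M/(2\pi)$ by an approximation within $\varepsilon$. Each stage now consists of a linear map, a layer of $\varphi$, and another linear map. Its local error is $Z^{O(1)}\varepsilon$.

Take $\varepsilon=Z^{-C'm}$ for a sufficiently large integer constant $C'$. The accumulated error over the $2m$ stages is at most $1/200$. Finish with $\varphi(2F-e)$, whose argument is within $1/10$ of $2f_0-1$. The result is at least $1/2$ if $f_0=1$ and at most $-1/2$ otherwise. Merging consecutive linear maps gives a network of the required form.

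It remains to check that the weights have polynomial-length programs. The numbers $X_i^{\pm1}$ and $\varepsilon^{\pm1}$ are powers of two whose exponents have polynomial bit length, so repeated squaring computes them. The circuit computes $F_m$, and $\pi=3\omega$. For $x=\pi/4$ and $x=1-1/X_i$, use
$$\Big|\frac1x-\prod_{j=0}^{J-1}\bigl(1+(1-x)^{2^j}\bigr)\Big|\le2^{1-2^J},$$
which holds for all $x\in[1/2,1]$. A polynomial value of $J$ gives the required approximations to the remaining constants. □

*Proof of Theorem 4, part 1.* Hardness follows from Lemma 4 and Theorem 3.

For membership, apply Theorem 1 with $n=2$. Since $\Psi\le(k+1)2^L$, it performs polynomially many operations on words of length $w\le2^{\mathrm{poly}(S)}$. Integer division and iterated sums and products are computable in logarithmic space (Hesse et al., 2002). Machin's series therefore gives $O(w)$ bits of $\pi$ in space $O(\log w)$. Reduction modulo $2\pi$ and Taylor expansion do the same for sine and cosine.

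Do not store intermediate words. Instead, recompute each operand bit whenever it is requested. The recursion has polynomial depth and uses polynomial space at each level. □

### A.6 Tanh networks

*Proof of Theorem 4, part 2.* Let a PosSLP instance compute the integer $z$. The succinct network with the single weight $2(2z-1)$ has value $\varphi(2z-1)$. Since $\tanh(\tanh1)>1/2$, Theorem 3 proves hardness.

For the upper bound, run the algorithm of Theorem 1 with exact unit-cost arithmetic. The clipping bounds are obtained by repeated squaring. We need only approximate $\ln3$ and $\tanh$ to error $2^{-p}$, where $p\le2^{\mathrm{poly}(S)}$ is a power of two. The derivative is then available as $1-\tanh^2$.

The arithmetic-geometric-mean algorithms of Brent (1976) evaluate $\ln$ and $\exp$ on fixed compact intervals of their domains to $O(p)$ bits. They use $(\log p)^{O(1)}$ arithmetic operations and square roots, each needed to $O(p)$ bits. Newton's iteration replaces each square root by $(\log p)^{O(1)}$ field operations and comparisons.

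If $|z|>p$, approximate $\tanh z$ by the sign of $z$. Otherwise, compute $e^{z/p}$ to $O(p)$ bits, square it $\log(2p)$ times, and use $\tanh z=1-2/(e^{2z}+1)$. Squaring increases the relative error by a total factor $O(p)$.

The whole computation uses polynomially many unit-cost operations. The characterization in Section 2 places it in $\mathrm{P}^{\mathrm{PosSLP}}$. □

### A.7 Adam

*Proof of Proposition 1.* For every gradient history, Cauchy–Schwarz gives
$$|\widehat m_t|\le\sum_i\beta_1^{t-i}|g_i|\le C_\beta\sqrt{\widehat v_t},\qquad C_\beta=\bigl((1-\beta_2)(1-\beta_1^2/\beta_2)\bigr)^{-1/2}.$$
All parameters therefore have magnitude at most $2+kC_\beta$. Lemma 1 applies at every step with $M_\ell=16d(1+kC_\beta)$.

In each coordinate, $\widehat m_t$ is a weighted mean of the history, and $\sqrt{\widehat v_t}$ is a weighted Euclidean norm whose weights sum to one. Both are $1$-Lipschitz in the history. By the displayed inequality, $\widehat m_t/(\sqrt{\widehat v_t}+\epsilon)$ is $(1+C_\beta)/\epsilon$-Lipschitz.

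Store the approximate gradients and evaluate each update from this history, clipping the parameters to their known range. The largest error so far grows by a factor $(2dk)^{O(L)}$ per step. Thus $O(kL\log(2dk))$ guard bits suffice, and the running time is polynomial. □

## B Additional related work

Bounding weights layer by layer from the output is a standard step in mean-field analysis; see, for example, Sirignano and Spiliopoulos (2019). Theorem 1 follows this approach while tracking depth and step count together.

Abbe and Sandon (2020) and Abbe et al. (2021) use gradient updates to store information in weights and thereby emulate polynomial-time learning algorithms. Theorem 3 shares that use of weights as memory. Its additional ingredient is the exact multiplication of exponentially long numbers through the inner products in (2).

Bertoni et al. (1981) showed that unit-cost multiplication and integer division capture polynomial space. Lemma 4 adapts this phenomenon, with a periodic activation in place of the remainder operation. Extracting products from finite differences of an activation is classical (Pinkus, 1999). The bounded step size used in Proposition 1 was discussed by Kingma and Ba (2015).

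Karner et al. (2022) study how floating-point backpropagation restricts the ReLU networks that training reaches. Grohs and Trödler (2026) prove sampling lower bounds for learning tanh networks at finite precision. The present results concern the cost of reproducing one fully specified training run.
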